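# Least favourable designs for goodness-of-fit tests in linear-directional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing-based test for a parametric regression model on the $q$-sphere has a null limit in which the design density does not appear. This paper asks whether the resulting critical value is valid for all designs and all sample sizes. For the local constant smoother with von Mises kernel and homoscedastic errors, the answer is yes. The uniform design maximizes the bias of the statistic at every bandwidth, and the largest size of the suitably centred test over all designs tends to the nominal level as the bandwidth decreases. With standard deviation $\sigma$ and weight function $w$, the least favourable density is, to second order, proportional to $\sigma^3\sqrt w$. The worst-case size of the original normal calibration is found in every dimension, and it equals the nominal level exactly when $q\le3$. For the Epanechnikov kernel, and for local linear smoothing, the worst-case size tends to one.

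## 1 Introduction

Predictors that lie on a sphere are often spread very unevenly over it. Wind directions are recorded on a grid, measuring stations avoid the oceans, and normalized word counts are sparse nonnegative vectors, confined to a set of measure zero. The theory of smoothing-based model checks, in contrast, usually assumes a smooth design density that is bounded away from zero.

García-Portugués et al. (2016) extended the tests of Härdle and Mammen (1993) and Alcalá et al. (1999) to directional predictors. Their statistic is weighted by a kernel density estimate, which cancels the design density from the asymptotic bias and variance. The limit is derived under the usual density assumption, but its formula makes sense without it, and their text mining application does not satisfy it. It is therefore natural to ask how large the size can become when the design is arbitrary.

Design-free limits also arise in the Wilks phenomenon of Fan et al. (2001) and in the degrees-of-freedom formulas of Zhang (2003) and Huang and Chen (2008). These are approximations for a fixed regular design. Tests that are valid for arbitrary designs, such as that of Baraud et al. (2003) for Gaussian errors, compute their critical values from the design. The worst-case behaviour of a design-free critical value does not seem to have been studied.

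Two ideas are borrowed from other areas. One is the Brownian representation of von Mises distributions (Hartman and Watson, 1974; Pitman and Yor, 1981). The other is the maximum diversity inequality of order zero (Willerton, 2015; Leinster and Meckes, 2016; Leinster and Roff, 2021). Together they bound the bias in the homoscedastic case. The further step needed for testing is a rigidity property: a design that nearly maximizes the bias must be locally uniform, and this determines the variance and forces normality.

This paper identifies the least favourable design for the bias (Section 2). The null distribution is then approximated uniformly over designs and sample sizes, which gives the worst-case size (Section 3). The conclusion is shown to fail for other standard smoothers (Section 4). Appendix A proves the main results and Appendix B collects the technical lemmas. The dimension is fixed in all limits, and bootstrap calibration is not considered.

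## 2 Linear-directional regression under arbitrary designs

Let $\Omega_q$ be the unit sphere of $\mathbb R^{q+1}$, $q\ge1$, and $\omega_q$ its area. Integrals over $\Omega_q$ are taken with respect to the uniform *probability* measure $dx$, and $\nabla$, $\Delta$ are the spherical gradient and Laplacian. For a bandwidth $h>0$ and $a>0$, put
$$\kappa=h^{-2},\qquad Z(r)=\int e^{rx^Tz}\,dx,\qquad k_a(x,z)=\frac{e^{a\kappa x^Tz}}{Z(a\kappa)}.$$
For a measure $P$ write $K_aP(x)=\int k_a(x,z)P(dz)$, and likewise $K_a\phi$ for a function $\phi$. The von Mises kernel with bandwidth $h$ is $k_1$. It satisfies
$$k_1^2=D_h\,k_2,\qquad D_h=Z(2\kappa)/Z(\kappa)^2.$$

Consider the model $Y_i=m(X_i)+\sigma(X_i)\varepsilon_i$, $i=1,\dots,n$. The points $X_i\in\Omega_q$ are deterministic and unrestricted, with empirical measure $P_n$. Random designs are covered by conditioning. To test $H_0:m=m_{\theta_0}$ for some $\theta_0$, let $\hat e_i=Y_i-m_{\hat\theta}(X_i)$ and $W_i(x)=k_1(x,X_i)/\sum_lk_1(x,X_l)$. The local constant statistic of García-Portugués et al. (2016) is
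$$T_n=\int\Big(\sum_{i=1}^nW_i(x)\hat e_i\Big)^2K_1P_n(x)\,w(x)\,dx.$$
The following conditions are used.

**A1.** $s=\sigma^2$ and $w$ are fixed, positive and twice continuously differentiable.

**A2.** The $\varepsilon_i$ are independent, with mean $0$, variance $1$ and fourth moments bounded by a fixed constant.

**A3.** Either $\hat\theta=\theta_0$ is known, or $m_\theta$ is linear in a parameter of fixed dimension and is fitted by least squares.

Under $H_0$ and A3, $\hat{\mathbf e}=\mathbf e-\Pi\mathbf e$, where $e_i=\sigma(X_i)\varepsilon_i$ and $\Pi$ is an orthogonal projection of bounded rank. Moreover,
$$nT_n=\hat{\mathbf e}^TA\hat{\mathbf e},\qquad A_{ij}=\int\frac{k_1(x,X_i)k_1(x,X_j)}{\sum_lk_1(x,X_l)}\,w(x)\,dx.$$
The matrix $A$ is positive semidefinite, and Jensen's inequality for the weights $W_i(x)$ gives $\|A\|\le\max w$. For $w\equiv1$ it is the spherical, local constant version of the ANOVA matrix of Huang and Chen (2008). The bias of the statistic is governed by
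$$\mathbb E[\mathbf e^TA\mathbf e]=D_h\,\tau_h(P_n),\qquad \tau_h(P)=\int w\,\frac{K_2(sP)}{K_1P}\,dx.\tag{1}$$
The functional $\tau_h$ is weakly continuous on the set of all probability measures $P$ on $\Omega_q$. Set
$$I=\int sw,\qquad J=\frac1{16}\int sw\left(8\|\nabla\log s\|^2+\|\nabla\log(sw)\|^2\right).$$

**Theorem 1 (Least favourable designs).**

*i. If $\sigma$ and $w$ are positive constants, then $\tau_h(P)\le I$ for every $q$, $h$ and $P$. Equality holds if and only if $P$ is uniform.*

*ii. Under A1, $\sup_P\tau_h(P)=I+Jh^2+o(h^2)$ as $h\to0$. If $P$ has a fixed positive $C^2$ density $f$, then*
$$\tau_h(P)=I+h^2\left(J-\frac14\int sw\,\Big\|\nabla\log\frac{f}{\sigma^3\sqrt w}\Big\|^2\right)+o(h^2).\tag{2}$$

Part *i* says that, for $w\equiv 1$, no configuration of points gives the smoother more than $D_h$ degrees of freedom. On the ordinary sphere, for example, $\operatorname{tr}A<\kappa\coth\kappa$ for every sample. A design-free guarantee follows without any asymptotics.

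**Corollary 1 (Finite-sample bound).** *Assume $H_0$, A3 and $w\equiv1$. Let the $e_i$ be independent with $\mathbb E[\exp(ue_i)]\le\exp(u^2\bar\sigma^2/2)$ for all real $u$. For every $n$, $q$, $h$, design and $t>0$,*
$$\mathbb P\left\{nT_n>\bar\sigma^2\big(D_h+2\sqrt{D_ht}+2t\big)\right\}\le e^{-t}.$$

## 3 Goodness-of-fit test under arbitrary designs

The centring and scale of $nT_n$ in Theorem 1 of García-Portugués et al. (2016) are $D_h^0I$ and $v_h$, where
$$D_h^0=\omega_q(4\pi h^2)^{-q/2},\qquad v_h=\sqrt2\,\nu h^{-q/2},\qquad \nu^2=\omega_q(8\pi)^{-q/2}\int s^2w^2.$$
By Lemma 1 in Appendix B,
$$D_h=D_h^0\left(1+\tfrac3{16}q(q-2)h^2+O(h^4)\right).\tag{3}$$

A bound on the bias does not by itself control the size. For $\sigma\equiv w\equiv1$ it gives only $\operatorname{tr}A^2\le D_h$, which is too large by the factor $2^{q/2}$, and it says nothing about normality. The next result shows that, near the critical value, the design acts only through a shift.

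Let $\bar\Phi$ be the standard normal tail function and $\bar\Phi(z_\alpha)=\alpha\in(0,1)$. In this section, $\sup$ is taken over all $n\ge1$, all $X_1,\dots,X_n\in\Omega_q$ and all error distributions satisfying A2. No relation between $n$ and $h$ is imposed.

**Theorem 2 (Null distribution of $T_n$).** *Assume $H_0$ and A1–A3, and let $b_n=D_h(I-\tau_h(P_n))/v_h$. For any real numbers $t_h=o(h^{-q/2})$, in particular for a fixed $t$,*
$$\lim_{h\to0}\ \sup\left|\mathbb P\{nT_n>D_hI+t_hv_h\}-\bar\Phi(t_h+b_n)\right|=0.$$

When $\sigma$ and $w$ are constant, Theorem 1 gives $b_n\ge0$. The shift is then always in the conservative direction.

### 3.1 Design-free calibration

**Theorem 3 (Worst-case size).** *Assume $H_0$ and A1–A3.*

*i. Let $\sigma$ be an unknown constant and $w\equiv1$. Put $\hat\sigma^2=n^{-1}\sum_i\hat e_i^2$ and*
$$c_h=D_h+z_\alpha\left(2\omega_q(8\pi h^2)^{-q/2}\right)^{1/2}.$$
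*Then, for every $q$,*
$$\lim_{h\to0}\ \sup\,\mathbb P\{nT_n>\hat\sigma^2c_h\}=\alpha.$$

*ii. For general $\sigma$ and $w$,*
$$\lim_{h\to0}\ \sup\,\mathbb P\{nT_n>D_h^0I+z_\alpha v_h\}=\begin{cases}\alpha,&q\le3,\\[2pt] \bar\Phi\Big(z_\alpha-\dfrac{J+3I/2}{6\sqrt2\,\nu}\Big),&q=4,\\[6pt] 1,&q\ge5.\end{cases}$$

The critical value in part *i* depends only on $q$, $h$ and $\alpha$. On the ordinary sphere it is $h^{-2}+z_\alpha h^{-1}$, up to an exponentially small term.

**Remark 1.** The failure for $q\ge4$ does not need an unusual design. Take constant $\sigma$ and $w$ and a uniform random sample, and let $h\to0$ slowly enough that $b_n\to0$ in probability. By Theorem 2 and (3), the test in part *ii* has limiting size $\bar\Phi(z_\alpha-\sqrt3/2)$ for $q=4$, about $0.22$ when $\alpha=0.05$. For $q\ge5$ the limiting size is one. Thus the centring in Theorem 1 of García-Portugués et al. (2016) needs a correction in these dimensions. In their proof, a factor $1+o(1)$ multiplies a diverging bias.

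**Remark 2.** The test in part *i* remains consistent under irregular designs. Suppose that $\theta_0$ is known and $m-m_{\theta_0}$ is Lipschitz, with values $d_i$ at the design points. Since $A$ is doubly stochastic and $\sum_{i,j}A_{ij}\|X_i-X_j\|^2=O(nh^2)$,
$$\mathbf d^TA\mathbf d=\|\mathbf d\|^2-\tfrac12\sum_{i,j}A_{ij}(d_i-d_j)^2=\|\mathbf d\|^2-O(nh^2).$$
The power therefore tends to one if $\liminf\|\mathbf d\|^2/n>0$, $h\to0$ and $nh^q\to\infty$. The cost of ignoring the design is a conservative test when $b_n$ is large.

## 4 Other kernels and local linear smoothing

García-Portugués et al. (2016) allow any kernel of the form $L((1-x^Tz)/h^2)$. They also allow the weights $W_i(x)$ to come from a local linear fit in the tangent coordinates at $x$. For $\sigma\equiv w\equiv1$, their centring of $nT_n$ is in both cases $D_h^0(L)=\omega_qh^{-q}\int_{\mathbb R^q}\mathcal K^2$. Here $\mathcal K(u)\propto L(\|u\|^2/2)$ is a probability density on $\mathbb R^q$. This centring is also free of the design, but it gives no protection in the worst case.

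**Theorem 4 (Failure for other smoothers).** *Assume $H_0$, A2, A3 and $\sigma\equiv w\equiv1$. Consider either*

*(a) the local constant smoother with $L(r)=(1-r)_+^j$ for an integer $j\ge1$, or*

*(b) the local linear smoother with the von Mises kernel.*

*For every $q$ and $\epsilon_0>0$ there are $\delta>0$, integers $n_0(h)$ and continuous densities $f_h$ with $|f_h-1|\le\epsilon_0$ that have the following property. For random samples from $f_h$ of size $n\ge n_0(h)$, $nT_n/D_h^0(L)\to1+\delta$ in probability as $h\to0$. Hence every critical value of the form $D_h^0(L)(1+o(1))$ has worst-case size tending to one.*

Case (a) includes the Epanechnikov, biweight and triweight kernels. Case (b) separates the local constant and local linear tests, although they have the same first-order bias and variance under a fixed regular design.

## A Proofs of the main results

Throughout, $C$ denotes a constant that does not depend on $h\le1$, on $n$ or on the design.

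**Proof of Theorem 1.**

*Proof of i.* Take $s\equiv w\equiv1$. The function $\Psi(y)=\int e^{y^Tz}P(dz)$ on $\mathbb R^{q+1}$ equals its own Euclidean Laplacian. Let $B$ be a Brownian motion started at $\kappa x$, and let $\zeta$ be its exit time from the centred ball of radius $2\kappa$. Optional stopping gives $\Psi(\kappa x)=\mathbb E[e^{-\zeta/2}\Psi(B_\zeta)]$. Equivalently,
$$K_1P=GK_2P,\qquad G\phi(x)=\frac{Z(2\kappa)}{Z(\kappa)}\,\mathbb E\left[e^{-\zeta/2}\phi\big(B_\zeta/(2\kappa)\big)\right].$$

The exit distribution has a bounded positive density. So $G$ has a bounded kernel $G(x,y)$, positive almost everywhere. By orthogonal invariance this kernel depends only on $x^Ty$, and hence is symmetric. Taking $P$ uniform gives $G1=1$.

By the Funk–Hecke formula, $K_a$ multiplies spherical harmonics of degree $l$ by
$$\mathcal I_{l+(q-1)/2}(a\kappa)\big/\mathcal I_{(q-1)/2}(a\kappa)>0,$$
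where $\mathcal I$ is the modified Bessel function. Since $K_1=GK_2$, the operator $G$ is positive definite.

What remains is the maximum diversity inequality for $G$, which has a short direct proof. Put $F=K_2P$, $H=GF$, $\rho=F/H$ and $\tau=\int\rho=\tau_h(P)$. Then
$$\tau^2\le\tau^2+\langle\rho-\tau,G(\rho-\tau)\rangle=\langle\rho,G\rho\rangle\le\iint G(x,y)F(x)F(y)\,\frac{H(x)^{-2}+H(y)^{-2}}2\,dx\,dy=\tau.$$
Thus $\tau\le1$. If $\tau=1$, equality in the second inequality forces $H=K_1P$ to be constant, so $P$ is uniform. The converse is immediate.

*Proof of ii.* Let $P$ have density $f$ and put $\psi=\nabla\log f$. Lemma 1 and integration by parts give
$$\begin{aligned}\tau_h(P)&=I+\frac{h^2}4\int w\left(\Delta s+2\psi^T\nabla s-s\operatorname{div}\psi-s\|\psi\|^2\right)+o(h^2)\\&=I+\frac{h^2}4\int sw\left(\psi^T\nabla\log(s^3w)-\|\psi\|^2-(\nabla\log s)^T\nabla\log w\right)+o(h^2).\end{aligned}$$
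Completing the square yields (2).

For the supremum, use the notation of Lemmas 2 and 3. Define
$$\bar R(x)=\int\bar r_x\,dN_{x,1},\qquad \bar R'(x)=\int\bar r'_x\,dN_{x,4/3},\qquad \mathcal E_0=\int sw\,(\bar R+\bar R').$$

Let $P_*$ have density proportional to $g^3=\sigma^3\sqrt w$. For this measure, Lemma 1 gives $U=1+O(h^2)$ uniformly, so $\gamma=O(h^4)$. Also, the laws of $\xi$ under $P_x$ and $P'_x$ converge to $N_{x,1}$ and $N_{x,4/3}$, with every moment bounded uniformly in $x$ and $h$. Lemma 2 then shows that $R\to\bar R$ and $R'\to\bar R'$ boundedly. By (6), $\tau_h(P_*)=I+h^2\mathcal E_0+o(h^2)$. Comparison with (2) gives $\mathcal E_0=J$.

Now let $P_h$ maximize $\tau_h$. Then $\tau_h(P_*)\le\tau_h(P_h)\le I+Ch^2$ by Lemma 3. So every sequence $h\to0$ has a subsequence along which the conclusion of Lemma 4 holds. Along it, for almost every $x$, we have $\rho(x)\to s(x)w(x)$, and the law of $\xi$ under $P_x$ tends to $N_{x,1}$. Its law under $P'_x$ therefore tends to $N_{x,4/3}$.

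The functions $r_h$ and $r'_h$ are bounded above and converge locally uniformly in $\xi$. Hence $\limsup R(x)\le\bar R(x)$ and $\limsup R'(x)\le\bar R'(x)$. The integrand of $\mathcal E_h$ is bounded above, so Fatou's lemma gives $\limsup\mathcal E_h(P_h)\le\mathcal E_0=J$. Since $\gamma\ge0$, (6) yields $\tau_h(P_h)\le I+Jh^2+o(h^2)$. ∎

**Proof of Corollary 1.** Hsu et al. (2012) prove the following. If $\mathbb E[\exp(\mathbf u^T\mathbf e)]\le\exp(\bar\sigma^2\|\mathbf u\|^2/2)$ for all $\mathbf u$, and $S$ is positive semidefinite, then
$$\mathbb P\left\{\mathbf e^TS\mathbf e>\bar\sigma^2\big(\operatorname{tr}S+2\sqrt{t\operatorname{tr}S^2}+2t\|S\|\big)\right\}\le e^{-t}.$$
Take $S=(\mathrm{Id}-\Pi)A(\mathrm{Id}-\Pi)$. Then $\|S\|\le1$, and Theorem 1 gives $\operatorname{tr}S^2\le\operatorname{tr}S\le\operatorname{tr}A\le D_h$. ∎

**Proof of Theorem 2.** Take any sequence $h\to0$, with arbitrary sample sizes, designs and error distributions. It suffices to find a subsequence along which the difference in the statement vanishes. By Lemma 3, it may be assumed that $\tau_h(P_n)\to\tau_\infty\le I$.

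*Effect of estimation.* Both $\mathbb E\|\Pi\mathbf e\|^2$ and $\mathbb E\|\Pi A\mathbf e\|^2$ are at most $C$. Hence
$$nT_n=\mathbf e^TA\mathbf e-2(\Pi\mathbf e)^T\Pi A\mathbf e+(\Pi\mathbf e)^TA\,\Pi\mathbf e=\mathbf e^TA\mathbf e+O_{\mathbb P}(1).$$
With $\tilde A_{ij}=\sigma(X_i)A_{ij}\sigma(X_j)$, equation (1) gives
$$nT_n-D_h\tau_h(P_n)=\sum_i\tilde A_{ii}(\varepsilon_i^2-1)+\sum_{i\ne j}\tilde A_{ij}\varepsilon_i\varepsilon_j+O_{\mathbb P}(1).\tag{4}$$
The event in the theorem is that (4) exceeds $(t_h+b_n)v_h$. Each of the two sums has variance at most $C\operatorname{tr}\tilde A^2\le C\|\tilde A\|\operatorname{tr}\tilde A\le Ch^{-q}$. So (4) is always $O_{\mathbb P}(v_h)$.

*Case $\tau_\infty<I$.* Here $b_n$ is positive and of exact order $h^{-q/2}$, so $t_h+b_n\to\infty$. Both terms in the statement tend to zero.

*Case $\tau_\infty=I$.* By Lemma 5, the first sum in (4) is $o_{\mathbb P}(v_h)$ and the second has variance $v_h^2(1+o(1))$.

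The following special case of Theorem 5.2 in de Jong (1987) now applies. Consider a quadratic form with zero diagonal in independent standardized variables with uniformly bounded fourth moments. It is asymptotically normal if the squared spectral norm of its matrix is negligible compared with its variance. Here that norm is at most $2\|\tilde A\|\le C$, while $v_h\to\infty$. Thus (4) divided by $v_h$ converges to $\mathcal N(0,1)$. The distribution functions converge uniformly, which completes the proof. ∎

**Proof of Theorem 3.** For fixed $h$, the functional $\tau_h$ is weakly continuous. Empirical measures are weakly dense, even if $n$ is required to exceed a given number. Hence
$$\inf b_n=D_h\big(I-\sup\nolimits_P\tau_h(P)\big)/v_h.\tag{5}$$

*Proof of i.* Take $\sigma=1$, so that $c_h=D_h+z_\alpha v_h$. Since $nT_n\le\|\hat{\mathbf e}\|^2=n\hat\sigma^2$, rejection is impossible when $n\le c_h$. When $n>c_h$,
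$$c_h(\hat\sigma^2-1)=O_{\mathbb P}(h^{-q}n^{-1/2})=v_h\,O_{\mathbb P}\big((nh^q)^{-1/2}\big).$$
This is $O_{\mathbb P}(v_h)$. It is $o_{\mathbb P}(v_h)$ if $\tau_h(P_n)\to1$, because then $nh^q\to\infty$ by Lemma 5.

Both cases of the previous proof are therefore unchanged. The rejection probability is $\bar\Phi(z_\alpha+b_n)+o(1)$, uniformly over $n>c_h$, designs and error distributions. By (5) and Theorem 1, $\inf b_n=0$.

*Proof of ii.* Apply Theorem 2 with $t_h=z_\alpha-(D_h-D_h^0)I/v_h$, which is $o(h^{-q/2})$ by (3). By (3), (5) and Theorem 1, the supremum equals
$$\bar\Phi\left(z_\alpha-\frac{D_h^0h^2}{v_h}\Big(J+\tfrac3{16}q(q-2)I+o(1)\Big)\right)+o(1).$$
The ratio $D_h^0h^2/v_h$ is a positive multiple of $h^{2-q/2}$. For $q=4$ it equals $1/(6\sqrt2\,\nu)$, since $\omega_4=8\pi^2/3$. As $J\ge0$ and $I>0$, the three cases follow. ∎

**Proof of Theorem 4.** Let $\vartheta(z)=\arccos z_{q+1}$ and $f_h\propto1+\epsilon\cos(\lambda\vartheta/h)$, with $\lambda>0$ and a small $\epsilon>0$ chosen below. The normalizing constant tends to one, so $|f_h-1|\le2\epsilon$ for small $h$.

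*Reduction to the trace.* Let $k(x,z)$ be the kernel, normalized so that $\int k(x,z)\,dx=1$. Let $u=\mathbf B_x^Tz/h$, where the columns of $\mathbf B_x$ form an orthonormal basis of $x^\perp$. The weights are
$$W_i(x)=\ell_x(X_i)\,k(x,X_i)\Big/\sum_lk(x,X_l).$$
In case (a), $\ell_x\equiv1$. In case (b), $\ell_x(z)=1-\mu^T\Sigma^{-1}(u-\mu)$, where $\mu$ and $\Sigma$ are the mean and covariance of $u$ under the probability measure proportional to $k(x,z)P_n(dz)$. Again $nT_n=\hat{\mathbf e}^TA\hat{\mathbf e}$ with $A$ positive semidefinite. Now
$$\operatorname{tr}A=\int\frac{\int k(x,z)^2\ell_x(z)^2P_n(dz)}{\int k(x,z)P_n(dz)}\,dx.$$
The Cauchy–Schwarz inequality gives $\|A\|\le1$ in case (a), and $\|A\|\le\sup_x(1+\mu^T\Sigma^{-1}\mu)$ in case (b).

For fixed $h$ and $n\to\infty$, the integrals against $P_n$ converge almost surely, uniformly in $x$, to those against $f_h$. Since $1/2\le f_h\le2$, the limits of $\mu$ and $\Sigma^{-1}$ are bounded uniformly in $x$ and small $h$. Thus, for $n_0(h)$ large enough and with probability tending to one, $\|A\|\le C$ and $\operatorname{tr}A$ is within $1$ of its limit. As in (4), $nT_n=\operatorname{tr}A+O_{\mathbb P}(h^{-q/2})$.

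*Limit of the trace.* For $x$ other than the poles, take the first column of $\mathbf B_x$ to be $\nabla\vartheta(x)$. Then $\vartheta(z)/h=\vartheta(x)/h+u_1+o(1)$ when $\|z-x\|=O(h)$. Put $g_\varphi(u)=1+\epsilon\cos(\varphi+\lambda u_1)$, and let $\ell_\varphi$ be defined as above from the density proportional to $\mathcal Kg_\varphi$. By dominated convergence, the integrand of the limiting trace, divided by $D_h^0(L)$, is bounded and equals $H(\lambda\vartheta(x)/h)+o(1)$, where
$$H(\varphi)=\frac{\int\mathcal K^2\ell_\varphi^2g_\varphi}{\int\mathcal K^2\,\int\mathcal Kg_\varphi}.$$
Since $\vartheta$ has a density, the Riemann–Lebesgue lemma gives $\operatorname{tr}A/D_h^0(L)\to\bar H$, the average of $H$ over a period. It remains to arrange $\bar H>1$. Let $a_1$ and $a_2$ be the means of $\cos(\lambda u_1)$ under $\mathcal K$ and $\mathcal K^2/\int\mathcal K^2$, respectively.

*Case (a).* Here $H(\varphi)=(1+\epsilon a_2\cos\varphi)/(1+\epsilon a_1\cos\varphi)$, so
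$$\bar H=1+\tfrac12\epsilon^2a_1(a_1-a_2)+O(\epsilon^3).$$
The coefficient $a_1$ is a constant multiple of $\lambda^{-j-q/2}\mathcal J_{j+q/2}(\sqrt2\lambda)$, with $\mathcal J$ the Bessel function. The coefficient $a_2$ has the same form with $2j$ in place of $j$. So $|a_1|$ is of exact order $\lambda^{-j-(q+1)/2}$ along a sequence $\lambda\to\infty$, whereas $a_2=O(\lambda^{-2j-(q+1)/2})$. Choose $\lambda$ with $|a_1|>|a_2|$, and then take $\epsilon$ small.

*Case (b).* Take $\lambda=1$, so that $a_1=e^{-1/2}$ and $a_2=e^{-1/4}$. Only the coordinate $u_1$ enters $\ell_\varphi$.

Under $\mathcal Kg_\varphi$, normalized, $u_1$ has mean $-\epsilon a_1\sin\varphi+O(\epsilon^2)$ and variance $1+O(\epsilon)$. Under $\mathcal K^2g_\varphi$, normalized, it has mean $-\frac12\epsilon a_2\sin\varphi+O(\epsilon^2)$ and variance $\frac12+O(\epsilon)$. The mean of $\ell_\varphi^2$ under the latter law is therefore $1+\epsilon^2(\frac52a_1^2-a_1a_2)\sin^2\varphi+O(\epsilon^3)$. Multiplying by the ratio from case (a) and averaging gives
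$$\bar H=1+\tfrac14\epsilon^2a_1(7a_1-4a_2)+O(\epsilon^3).$$
This exceeds one for small $\epsilon$, because $e^{1/4}<7/4$. ∎

## B Technical lemmas

Given $x\in\Omega_q$, write $\xi=(z-x)/h$ and $\eta=(y-x)/h$. Then
$$k_a(x,z)=k_a^0\,e^{-a\|\xi\|^2/2},\qquad k_a^0=e^{a\kappa}/Z(a\kappa).$$
Let $N_{x,a}$ be the centred normal law on $x^\perp$ with variance $1/a$ in each direction.

**Lemma 1 (Standard expansions).** *Let $\phi\in C^2(\Omega_q)$. As $h\to0$, uniformly in $x$ and in $a$ on compact subsets of $(0,\infty)$,*
$$Z(a\kappa)=\frac{e^{a\kappa}}{\omega_q}\Big(\frac{2\pi h^2}a\Big)^{q/2}\Big(1-\frac{q(q-2)}{8a}h^2+O(h^4)\Big),\qquad K_a\phi=\phi+\frac{h^2}{2a}\Delta\phi+o(h^2).$$
*Under $k_a(x,z)\,dz$, the law of $\xi$ tends to $N_{x,a}$, and each of its moments is uniformly bounded.*

*Proof.* One has $\omega_qZ(r)=(2\pi)^{(q+1)/2}r^{-(q-1)/2}\mathcal I_{(q-1)/2}(r)$ (Mardia and Jupp, 2000). The first formula is then the large-argument expansion of $\mathcal I_{(q-1)/2}$. The last statement follows by dominated convergence in normal coordinates at $x$. The second formula follows from it by Taylor expansion in those coordinates, where the linear term vanishes by symmetry. ∎

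**Lemma 2 (Composition of kernels).** *Fix positive numbers $a\ne b$ and a positive $\phi\in C^2(\Omega_q)$. Let $\beta=a/(a+b)$ and $c=ab/(a+b)$. Define $r_h$ by*
$$\int k_a(x,y)\phi(y)k_b(y,z)\,dy=\phi(x)^\beta\phi(z)^{1-\beta}k_c(x,z)\big(1+h^2r_h(x,z)\big).$$
*Then $-C(1+\|\xi\|^4)\le r_h(x,z)\le C$ for all $x,z$ and $h\le1$. For each $x$ there is a polynomial $\bar r_x$ such that $r_h(x,z)-\bar r_x(\xi)\to0$, uniformly for bounded $\xi$.*

*Proof.* Put $u=1-x^Tz=h^2\|\xi\|^2/2$ and
$$\ell=\|ax+bz\|=(a+b)\sqrt{1-2\beta(1-\beta)u}\ge|a-b|,\qquad \mu=(ax+bz)/\ell.$$
The integral equals $Z(\ell\kappa)K_\ell\phi(\mu)/(Z(a\kappa)Z(b\kappa))$. By Lemma 1, uniformly in $x$ and $z$,
$$\begin{aligned}\log(1+h^2r_h)={}&\kappa(\ell-a-b+cu)-\frac q2\log\frac\ell{a+b}+\log\frac{\phi(\mu)}{\phi(x)^\beta\phi(z)^{1-\beta}}\\&+\frac{h^2}\ell\Big(\frac{\Delta\phi(\mu)}{2\phi(\mu)}-\frac{q(q-2)}8\Big)+o(h^2).\end{aligned}$$

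Expanding the square root shows that the first term lies between $-C\kappa u^2$ and $-c_0\kappa u^2$, for some $c_0>0$. The second term is $O(u)$. The third, as a function of $z$, has uniformly bounded second derivatives and vanishes together with its gradient at $z=x$. So it is also $O(u)$. Consequently,
$$-C(\kappa u^2+u+h^2)\le\log(1+h^2r_h)\le-c_0\kappa u^2+Cu+Ch^2\le C'h^2,$$
which gives both bounds on $r_h$.

For bounded $\xi$, divide the four terms by $h^2$. Up to $o(1)$, they become a multiple of $\|\xi\|^4$, a multiple of $\|\xi\|^2$, a quadratic form in $\xi$ and a constant. ∎

The next lemmas use the following notation. For a probability measure $P$, put $g=s^{1/2}w^{1/6}$ and
$$\rho=w\frac{K_2(sP)}{K_1P},\qquad V=g^{-4}K_{4/3}(gP),\qquad U(x,y)=\frac{g(x)^3V(y)}{K_1P(x)},$$
$$\gamma(x)=\int k_4(x,y)\Big(U(x,y)+\frac1{U(x,y)}-2\Big)dy\ \ge0.$$
Let $P_x(dz)=k_1(x,z)P(dz)/K_1P(x)$, and let $Q_x$ be the law of $\xi$ under $P_x$. Let $P'_x$ be the probability measure proportional to $g(z)k_{4/3}(x,z)P(dz)$, or equivalently to $g(z)e^{-\|\xi\|^2/6}P_x(dz)$.

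Let $r_h$ and $r'_h$ be the remainders in Lemma 2 for $(a,b,\phi)=(4,\frac43,g^{-4})$ and $(4,2,wg^{-3})$, respectively, with limits $\bar r_x$ and $\bar r'_x$. Put $R(x)=\int r_h(x,z)P_x(dz)$ and $R'(x)=\int r'_h(x,z)P'_x(dz)$.

**Lemma 3 (Deficit identity).** *Under A1, for every $P$,*
$$\tau_h(P)+\int\rho\gamma=I+h^2\mathcal E_h(P),\qquad \mathcal E_h(P)=\int(\rho R+swR').\tag{6}$$
*Moreover, $0<\rho\le C$, $R\le C$ and $R'\le C$. In particular, $\tau_h(P)+\int\rho\gamma\le I+Ch^2$.*

*Proof.* Lemma 2 with $\beta=3/4$ and $c=1$ gives $K_4V=g^{-3}(1+h^2R)K_1P$. That is,
$$\int k_4(x,y)U(x,y)\,dy=1+h^2R(x).$$

Next, note that $s(wg^{-3})^{1/3}=g$ and $(wg^{-3})^{2/3}g^4=sw$. Lemma 2 with $\beta=2/3$ and $c=4/3$ therefore gives $K_4\big(wg^{-3}K_2(sP)\big)=sw(1+h^2R')V$. That is,
$$\int k_4(x,y)\frac{\rho(x)}{U(x,y)}\,dx=s(y)w(y)\big(1+h^2R'(y)\big).$$

Integrate the first identity against $\rho(x)\,dx$ and the second against $dy$. Adding them and subtracting $\int\rho=\tau_h(P)$ from both sides gives (6).

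The bounds on $R$ and $R'$ come from Lemma 2. The bound on $\rho$ follows from $k_2^0/k_1^0\to2^{q/2}$ and
$$\rho(x)=w(x)\frac{k_2^0}{k_1^0}\int s(x+h\xi)\,e^{-\|\xi\|^2/2}\,Q_x(d\xi).\tag{7}$$
∎

**Lemma 4 (Rigidity).** *Assume A1. Let $h\to0$ along a sequence, and let $P=P_h$ satisfy $\tau_h(P_h)\to I$. Along a subsequence, for almost every $x$, $Q_x$ converges weakly to $N_{x,1}$ and $\rho(x)\to s(x)w(x)$.*

*Proof.* *Step 1: both conclusions hold at $x$ along any subsequence with $\gamma(x)\to0$.* Pass to a further subsequence along which $Q_x$ converges vaguely to a subprobability measure $Q$. Since $x^T\xi=-h\|\xi\|^2/2$, the measure $Q$ is supported on $x^\perp$. By definition,
$$U(x,y)=\frac{g(x)^3}{g(y)^4}\,\frac{k^0_{4/3}}{k_1^0}\int g(x+h\xi)\exp\Big(\tfrac12\|\xi\|^2-\tfrac23\|\xi-\eta\|^2\Big)Q_x(d\xi).$$
For bounded $\eta$ the integrand is $O(e^{-\|\xi\|^2/12})$, so vague convergence suffices to pass to the limit. Thus $U(x,y)-U_\infty(\eta)\to0$ uniformly for bounded $\eta$, where
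$$U_\infty(\eta)=(4/3)^{q/2}e^{-2\|\eta\|^2/3}\int e^{4\eta^T\xi/3}\,e^{-\|\xi\|^2/6}\,Q(d\xi).$$

Under $k_4(x,y)\,dy$, the law of $\eta$ tends to $N_{x,4}$, and $\gamma(x)\to0$ implies $U\to1$ in probability. By continuity, $U_\infty\equiv1$ on $x^\perp$. This determines the Laplace transform of $e^{-\|\xi\|^2/6}Q(d\xi)$, and hence determines $Q$. A Gaussian integral shows that $Q=N_{x,1}$ is the solution.

The limit is a probability measure, so the convergence is weak. Then (7) gives $\rho(x)\to s(x)w(x)$.

*Step 2: $\gamma\to0$ almost everywhere along a subsequence.* By Lemma 3, $\int\rho\gamma\to0$. Pass to a subsequence with $\rho\gamma\to0$ almost everywhere.

At any such $x$, $\limsup\rho(x)\le s(x)w(x)$. Otherwise $\rho(x)$ would tend to a larger limit along some subsequence. Then $\gamma(x)\to0$ along it, which contradicts Step 1.

Since $\rho\le C$, it follows that $\int(\rho-sw)_+\to0$. Together with $\int\rho\to\int sw$, this gives $\rho\to sw$ in $L^1$, and almost everywhere along a further subsequence. As $sw>0$, $\gamma\to0$ almost everywhere along it. ∎

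**Lemma 5 (Variance under nearly extremal designs).** *Assume A1, $h\to0$ and $\tau_h(P_n)\to I$. Let $\tilde A_{ij}=\sigma(X_i)A_{ij}\sigma(X_j)$. Then*

*i. $h^q\operatorname{tr}\tilde A^2\to\nu^2$;*

*ii. $h^q\sum_i\tilde A_{ii}^2\to0$ and $nh^q\to\infty$.*

*Proof.* It suffices to argue along subsequences given by Lemma 4, with $P=P_n$.

*Proof of i.* By Fubini's theorem,
$$\operatorname{tr}\tilde A^2=\iint M(x,y)M(y,x)\,dx\,dy,\qquad M(x,y)=w(x)\int s(z)k_1(y,z)P_x(dz).$$
Let $M_0(x,y)=s(x)w(x)k_{1/2}(x,y)$. For $\eta\in x^\perp$,
$$\int e^{-\|\eta-\xi\|^2/2}N_{x,1}(d\xi)=2^{-q/2}e^{-\|\eta\|^2/4},$$
and $k^0_{1/2}/k_1^0\to2^{-q/2}$. So, for almost every $x$, Lemma 4 gives $M/M_0\to1$ in probability under $k_{1/2}(x,y)\,dy$.

The mean of $M/M_0$ under this law is $\int s\,dP_x/s(x)$, which also tends to one. By Scheffé's lemma, $\int|M-M_0|\,dy\to0$. These integrals are bounded, so $\iint|M-M_0|\to0$. Both $M$ and $M_0$ are at most $Ch^{-q}$, and therefore
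$$\operatorname{tr}\tilde A^2=\iint M_0(x,y)M_0(y,x)\,dx\,dy+o(h^{-q})=\frac{Z(\kappa)}{Z(\kappa/2)^2}\int sw\,K_1(sw)+o(h^{-q}).$$
By Lemma 1, this equals $\nu^2h^{-q}(1+o(1))$.

*Proof of ii.* One has $A_{ii}=\int k_1(x,X_i)W_i(x)w(x)\,dx$, and $k_1(\cdot,X_i)$ is a probability density bounded by $Ch^{-q}$. Jensen's inequality gives
$$h^q\sum_i\tilde A_{ii}^2\le C\int\sum_iW_i(x)^2\,dx\le C\int\max_iW_i(x)\,dx.$$
The last integrand is at most the mass of the largest atom of $Q_x$. That mass tends to zero for almost every $x$, because the weak limit $N_{x,1}$ has no atoms. Dominated convergence proves the first claim.

Finally, $(\operatorname{tr}\tilde A)^2\le n\sum_i\tilde A_{ii}^2=o(nh^{-q})$, while $\operatorname{tr}\tilde A=D_h\tau_h(P_n)$ is of exact order $h^{-q}$. Hence $nh^q\to\infty$. ∎

## References

Alcalá, J. T., Cristóbal, J. A. and González-Manteiga, W. (1999). Goodness-of-fit test for linear models based on local polynomials. *Statist. Probab. Lett.* 42, 39–46.

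Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Ann. Statist.* 31, 225–251.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75, 261–277.

Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* 29, 153–193.

García-Portugués, E., Van Keilegom, I., Crujeiras, R. M. and González-Manteiga, W. (2016). Testing parametric models in linear-directional regression. *Scand. J. Stat.* 43, 1178–1191. arXiv:1409.0506.

Härdle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. *Ann. Statist.* 21, 1926–1947.

Hartman, P. and Watson, G. S. (1974). "Normal" distribution functions on spheres and the modified Bessel functions. *Ann. Probab.* 2, 593–607.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17, no. 52.

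Huang, L.-S. and Chen, J. (2008). Analysis of variance, coefficient of determination and F-test for local polynomial regression. *Ann. Statist.* 36, 2085–2109.

Leinster, T. and Meckes, M. W. (2016). Maximizing diversity in biology and beyond. *Entropy* 18, 88.

Leinster, T. and Roff, E. (2021). The maximum entropy of a metric space. *Q. J. Math.* 72, 1271–1309. arXiv:1908.11184.

Mardia, K. V. and Jupp, P. E. (2000). *Directional Statistics*. Wiley, Chichester.

Pitman, J. and Yor, M. (1981). Bessel processes and infinitely divisible laws. In *Stochastic Integrals*, Lecture Notes in Math. 851, 285–370. Springer, Berlin.

Willerton, S. (2015). Spread: a measure of the size of metric spaces. *Internat. J. Comput. Geom. Appl.* 25, 207–225.

Zhang, C. (2003). Calibrating the degrees of freedom for automatic data smoothing and effective curve checking. *J. Amer. Statist. Assoc.* 98, 609–628.
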